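# EXISTENCE OF APPROXIMATE KKT POINTS FOR VECTOR OPTIMIZATION PROBLEMS WITH POLYNOMIAL CONSTRAINTS IN INFINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a solution of a smooth vector optimization problem must be a limit of approximate KKT points when neither a constraint qualification nor weak continuity is assumed. On reflexive spaces we prove that it must, for nonconvex quadratic cone constraints whose quadratic part has finite dimensional range. This statement characterizes reflexivity. For weak Pareto solutions under $m$ scalar polynomial constraints of degree at most $d$ on an infinite dimensional Hilbert space, we give the complete answer: the conclusion always holds if and only if $d\le2$ or $(m,d)=(1,3)$. We also show that the componentwise complementarity known from finite dimensions can fail for three quadratic inequalities.

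*2020 Mathematics Subject Classification.* 90C48, 90C46, 90C29, 49K27.

*Key words and phrases.* Vector optimization, approximate KKT point, quadratic constraint, reflexivity.

## 1. Introduction

Without a constraint qualification, a solution of a constrained problem need not satisfy the Karush–Kuhn–Tucker (KKT) condition. In finite dimensions it is nevertheless a limit of points that satisfy this condition up to arbitrarily small errors (cf. [1, 2], and [12] for vector problems). This fact justifies stopping an algorithm when the KKT residual is small.

Let $X$ be a Banach space, let $Y,Z$ be normed spaces with closed convex cones $K\subset Y$ and $Q\subset Z$, and let $f:X\to Y$ and $g:X\to Z$ be continuously differentiable. Consider

$$(\mathcal P)\qquad K-\min f(x)\quad\text{subject to } g(x)\in-Q.$$

Following Durea, Dutta and Tammer [5], Li, Yao and Zheng [9] introduced normal $\varepsilon$-KKT points of $(\mathcal P)$. They proved that limits of such points, as $\varepsilon\to0$, are KKT points when $K$ is dually compact and a Robinson-type qualification holds. We study the question that precedes stability: *is every solution such a limit?*

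The general affirmative results known to us use convexity, weak compactness or a related semicontinuity property. For convex problems see Thibault [11]. For nonconvex scalar problems, Börgens, Kanzow, Mehlitz and Wachsmuth [3, Proposition 3.3] assume that $X$ is reflexive, that $f$ is weakly sequentially lower semicontinuous near the solution, and that

$$x_k\rightharpoonup x\ \text{ and }\ d(g(x_k),-Q)\to0\quad\Longrightarrow\quad g(x)\in-Q.\tag{1.1}$$

Kruger and Mehlitz [8] assume that the objective is lower semicontinuous relative to the constraint mapping.Condition (1.1) already fails for the unit sphere of a Hilbert space. It also fails for the complementarity system $u,v\ge0$, $\int uv\le0$ and for the binary controls $0\le u\le1$, $\int u(1-u)\le0$ in $L^2(0,1)$. Each of these systems is affine apart from one quadratic form.

In Section 3 we prove that on a reflexive space every Pareto solution is a limit of normal $\varepsilon$-KKT points whenever $g$ is affine apart from finitely many quadratic forms. The smooth objective is arbitrary, and both cones may be infinite dimensional with empty interior. Penalization, the usual method of proof, can fail here. We use instead a reduction to the kernels of degenerate Hessians.

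In Section 4 we show where this phenomenon ends. For weak Pareto solutions under $m$ scalar polynomial constraints of degree at most $d$, on an infinite dimensional Hilbert space or on $L^p(0,1)$ with $1<p<\infty$, the answer to the question is as follows.

| | $d\le2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $m=1$ | always | always | not always |
| $m\ge2$ | always | not always | not always |

## 2. Preliminaries

All spaces are regarded as real, and $B_X$ is the closed unit ball of $X$. We assume that $K$ is not a linear subspace. We write $K^+$ for the dual cone and put $\mathbb 1_{K^+}:=\{y^*\in K^+:\|y^*\|=1\}$. An equality constraint $h(x)=0$ is included in $(\mathcal P)$ by passing to $(g,h)$ and $Q\times\{0\}$.

A feasible point $\bar x$ is a *local Pareto solution* if no nearby feasible $x$ satisfies $f(x)-f(\bar x)\in(-K)\setminus K$. When $\operatorname{int}(K)\ne\emptyset$, it is a *local weak Pareto solution* if no nearby feasible $x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}(K)$. In either case we call $\bar x$ a *local solution*. Take a unit vector $e$ in $K\setminus(-K)$ in the first case and in $\operatorname{int}(K)$ in the second. Then there is $\delta>0$ such that

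$$f(x)-f(\bar x)+\eta e\notin-K\quad\text{for all }\eta>0\text{ and all feasible }x\in\bar x+\delta B_X.\tag{2.1}$$

**Definition 2.1.** As in [9, Definition 4.2], a point $x\in X$ is a *normal $\varepsilon$-KKT point* of $(\mathcal P)$ if there are $y^*\in\mathbb 1_{K^+}$ and $z^*\in Q^+$ with

$$\|y^*\circ\nabla f(x)+z^*\circ\nabla g(x)\|\le\varepsilon,\qquad|\langle z^*,g(x)\rangle|\le\varepsilon,\qquad d(g(x),-Q)\le\varepsilon.\tag{2.2}$$

A feasible point $\bar x$ is an *AKKT point* if, for every $\varepsilon>0$, the ball $\bar x+\varepsilon B_X$ contains a normal $\varepsilon$-KKT point.

The last inequality in (2.2) holds automatically near a feasible point. With our convention the middle term includes the equality constraints, as in [3], whereas [9] lists these separately. For scalar problems, an AKKT point is an s-AKKT point in the sense of [3, Definition 3.2].

Polynomials are always continuous, and a *quadratic mapping* is a polynomial of degree at most two. A quadratic mapping $g$ has *finite nonlinear rank* if

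$$g(x)=g(0)+Lx+\sum_{i=1}^nq_i(x)z_i,\tag{2.3}$$

where $L$ is a bounded linear operator, $z_i\in Z$, and the $q_i$ are homogeneous quadratic forms. We take $n\ge0$ minimal, so that the $q_i$ are linearly independent. Having finite nonlinear rank is preserved by translations and by restriction to subspaces.

For a quadratic form $q$ we write $\nabla q(x)=Bx$, and we call the symmetric operator $B:X\to X^*$ its Hessian.

**Lemma 2.2.** *Let $X$ be reflexive and let $B:X\to X^*$ be bounded and symmetric. Then*

$$\inf_{w\in X}\|x^*+Bw\|=\|x^*|_{\ker B}\|\qquad\text{for all }x^*\in X^*.$$

*Proof.* By symmetry, the vectors annihilated by $B(X)$ form $\ker B$. By reflexivity, the norm closure of $B(X)$ is therefore $(\ker B)^\perp$. Now apply the Hahn–Banach theorem. □

The next lemma is the familiar asymptotic Farkas lemma.

**Lemma 2.3.** *Let $E$ be reflexive, let $h:E\to Z$ be continuous and affine with linear part $M$, and let $p\in C:=h^{-1}(-Q)$. For every $a^*$ in the normal cone $N(C,p)$ there are $z_k^*\in Q^+$ with $\|z_k^*\circ M-a^*\|\to0$ and $\langle z_k^*,h(p)\rangle\to0$.*

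*Proof.* Otherwise $(0,a^*)$ lies outside the closure of the convex cone $\{(\langle z^*,h(p)\rangle,z^*\circ M):z^*\in Q^+\}$. Separation and reflexivity give $(s,v)\in\mathbb R\times E$ with $sh(p)+Mv\in-Q$ and $\langle a^*,v\rangle>0$. Since $h(p)\in-Q$, we may increase $s$ and assume $s>0$. Then $p+v/s\in C$, which contradicts $a^*\in N(C,p)$. □

## 3. Existence of approximate KKT points

In the proofs of this section we translate so that $\bar x=0$ and $f(0)=0$.

Let $\varepsilon>0$. We call a closed subspace $E$ of $X$ *$\varepsilon$-deficient* if

$$\big\|\big(y^*\circ\nabla f(x)+z^*\circ\nabla g(x)\big)|_E\big\|\ge\varepsilon$$

whenever

$$x\in E,\quad\|x\|<\varepsilon,\quad y^*\in\mathbb 1_{K^+},\quad z^*\in Q^+,\quad|\langle z^*,g(x)\rangle|<\varepsilon.\tag{3.1}$$

Thus $0$ fails to be an AKKT point of the problem restricted to $E$ exactly when $E$ is $\varepsilon$-deficient for some $\varepsilon>0$.

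For quadratic $g$, we call a homogeneous quadratic form $q$ on $E$ *degenerate* if there are $z_k^*\in Q^+$ such that $z_k^*\circ g|_E\to q$. Convergence here means that the constant, linear and quadratic parts converge in norm.

The following reduction is modelled on the facial reduction of Borwein and Wolkowicz [4]. The difference is that $q$ may be indefinite, so the smaller space need not contain the feasible set.

**Lemma 3.1.** *Let $X$ be reflexive and $\varepsilon$-deficient, and let $g$ be quadratic. Then $X$ has an $\varepsilon$-deficient subspace on which every degenerate form is zero.*

*Proof.* Let $\{E_\alpha\}$ be a chain of $\varepsilon$-deficient subspaces with intersection $E$. Take $x,y^*,z^*$ as in (3.1) and put $x^*:=y^*\circ\nabla f(x)+z^*\circ\nabla g(x)$. The sets $\{v\in B_{E_\alpha}:\langle x^*,v\rangle\ge\varepsilon\}$ are nonempty, nested and weakly compact, so they have a common point. Hence $E$ is $\varepsilon$-deficient. By Zorn's lemma there is a minimal $\varepsilon$-deficient subspace, which we now denote by $E$.

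Suppose that $q=\lim z_k^*\circ g|_E$ is a nonzero degenerate form on $E$, with Hessian $B:E\to E^*$. All derivatives below are restricted to $E$. By minimality, $\ker B$ is not $\varepsilon$-deficient. Lemma 2.2 therefore gives $x\in\ker B$, $y^*$ and $z^*$ satisfying (3.1), and $w\in E$, such that

$$\|y^*\circ\nabla f(x)+z^*\circ\nabla g(x)+Bw\|<\varepsilon.$$

For $s>0$ consider the point $x_s:=x+sw$ and the multipliers $z^*+z_k^*/s\in Q^+$. Since $Bx=0$, we have $\nabla q(x_s)=sBw$ and $q(x_s)=s^2q(w)$. Hence, as $k\to\infty$,

$$\begin{aligned}y^*\circ\nabla f(x_s)+(z^*+z_k^*/s)\circ\nabla g(x_s)&\to y^*\circ\nabla f(x_s)+z^*\circ\nabla g(x_s)+Bw,\\ \langle z^*+z_k^*/s,\,g(x_s)\rangle&\to\langle z^*,g(x_s)\rangle+sq(w).\end{aligned}$$

For small $s$, both limits and $x_s$ have norm less than $\varepsilon$. Fixing such an $s$ and taking $k$ large contradicts the deficiency of $E$. □

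We next show that, under finite nonlinear rank, a nonzero degenerate form is the only possible obstruction. Applying Ekeland's principle [6] to a shifted ordering cone is a standard device (cf. [13]). The point here is that only a finite dimensional part of the constraint is penalized.

**Proposition 3.2.** *Let $X$ be reflexive, let $g$ be quadratic with finite nonlinear rank, and let $0$ be a local solution of $(\mathcal P)$. Then $0$ is an AKKT point, or there is a nonzero degenerate form on $X$.*

*Proof.* Write $g$ as in (2.3) and put $q:=(q_1,\dots,q_n)$. Give $\mathbb R^n$ the Euclidean norm and $X\times\mathbb R^n$ the sum norm. Define

$$h(x,r):=g(0)+Lx+\sum_{i=1}^nr_iz_i,\qquad C:=h^{-1}(-Q).$$

Then $C$ is closed and convex, $(0,0)\in C$, and $g(x)=h(x,q(x))$.

Take $e,\delta$ from (2.1), let $0<\eta<\delta$, and put

$$\Phi(x,r):=d\big(f(x)+\eta^2e,-K\big)+|q(x)-r|.$$

By (2.1), $\Phi>0$ on $C\cap(\delta B_X\times\mathbb R^n)$, while $\Phi(0,0)\le\eta^2$. Ekeland's principle gives a point $p_\eta=(x_\eta,r_\eta)$ of this set, with $\|p_\eta\|\le\eta$, which minimizes $\Phi+\eta\|\cdot-p_\eta\|$ on it. In particular, $p_\eta$ is a local minimizer on $C$.

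Replacing $f$ and $q$ by their affine approximations at $x_\eta$ changes $\Phi$ by $o(\|x-x_\eta\|)$ and makes it convex. Hence $p_\eta$ also minimizes the resulting convex function on $C$. The convex sum and chain rules give $y_\eta^*\in K^+$, $\mu_\eta\in\mathbb R^n$ and $(a_\eta^*,\alpha_\eta)\in N(C,p_\eta)$ with

$$\|y_\eta^*\circ\nabla f(x_\eta)+\mu_\eta\cdot\nabla q(x_\eta)+a_\eta^*\|\le\eta,\qquad|\alpha_\eta-\mu_\eta|\le\eta.$$

Here $y_\eta^*$ and $\mu_\eta$ are subgradients of the two distance functions in $\Phi$. At least one of these distances is positive, so

$$\max\{\|y_\eta^*\|,|\mu_\eta|\}=1.\tag{3.2}$$

By Lemma 2.3 there is $z_\eta^*\in Q^+$ such that, with $\nu_\eta:=(\langle z_\eta^*,z_i\rangle)_{i=1}^n$,

$$\|z_\eta^*\circ L-a_\eta^*\|\le\eta,\qquad|\nu_\eta-\mu_\eta|\le2\eta,\qquad|\langle z_\eta^*,h(p_\eta)\rangle|\le\eta.$$

Note that

$$\begin{aligned}z_\eta^*\circ\nabla g(x_\eta)&=z_\eta^*\circ L+\nu_\eta\cdot\nabla q(x_\eta),\\ \langle z_\eta^*,g(x_\eta)\rangle&=\langle z_\eta^*,h(p_\eta)\rangle+\nu_\eta\cdot(q(x_\eta)-r_\eta).\end{aligned}$$

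Since $\nu_\eta$ is bounded and $p_\eta\to0$ as $\eta\to0$, it follows that

$$y_\eta^*\circ\nabla f(x_\eta)+z_\eta^*\circ\nabla g(x_\eta)\to0,\qquad\langle z_\eta^*,g(x_\eta)\rangle\to0.\tag{3.3}$$

If $\limsup_{\eta\to0}\|y_\eta^*\|>0$, we divide (3.3) by $\|y_\eta^*\|$ along a suitable sequence and find that $0$ is an AKKT point.

Otherwise $y_\eta^*\to0$. By (3.2), $\nu_\eta\to\mu$ along a sequence, where $|\mu|=1$. Then (3.3) gives first $z_\eta^*\circ L\to0$ and next $\langle z_\eta^*,g(0)\rangle\to0$. Thus $z_\eta^*\circ g\to\mu\cdot q$, and this form is nonzero because the $q_i$ are independent. □

We can now prove the main existence result. It also allows an arbitrary family of additional quadratic constraints that vanish to first order at the solution.

**Theorem 3.3.** *Let $X$ be reflexive and let $\bar x$ be a local solution of $(\mathcal P)$. If $g$ is quadratic with finite nonlinear rank, then $\bar x$ is an AKKT point.*

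*More generally, the conclusion holds if $g=(g_1,g_2)$ is quadratic, $Q=Q_1\times Q_2$, $g_1$ has finite nonlinear rank, $g_2(\bar x)=0$ and $\nabla g_2(\bar x)=0$.*

*Proof.* It suffices to prove the general statement. Suppose that $0$ is not an AKKT point, and take a deficient subspace $E$ as in Lemma 3.1.

For each $z_2^*\in Q_2^+$, the form $z_2^*\circ g_2|_E$ is degenerate, hence zero. By the bipolar theorem, $g_2(E)\subset-Q_2$. Consequently $0$ is a local solution of the problem on $E$ with the sole constraint $g_1(x)\in-Q_1$.

Since $E$ is deficient, $0$ is not an AKKT point of that problem. Proposition 3.2 gives a nonzero form on $E$ which is degenerate for $g_1$, and therefore for $g$. This contradicts the choice of $E$. □

For quadratic equality constraints, the second statement applies whenever $\nabla g(\bar x)$ has finite rank: split $Z$ into the range of $\nabla g(\bar x)$ and a closed complement. For equalities, then, it suffices that *either* the first *or* the second derivative at $\bar x$ has finite dimensional range.

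That reflexivity cannot be dropped was shown on $\ell_1$, with infinitely many linear constraints, in [3, Example 3.6]. The same idea gives a full converse with one constraint.

**Proposition 3.4.** *On every nonreflexive Banach space there is a problem with a linear scalar objective and one convex quadratic inequality that has a global solution which is not an AKKT point.*

*Proof.* By the Eberlein–Šmulian theorem, $X^*$ contains a closed separable nonreflexive subspace $M_0$. If $M_0$ is not weak\* closed, put $M:=M_0$. Otherwise $M_0$ is a nonreflexive dual space, and we let $M$ be the kernel of an element of $M_0^*$ that is not weak\* continuous. In both cases $M$ is norm closed, and there is $x^*\notin M$ in its weak\* closure.

Let $\{x_k^*\}$ be dense in $B_M$, and minimize $x^*$ subject to

$$g(x):=\sum_k2^{-k}\langle x_k^*,x\rangle^2\le0.$$

The functional $x^*$ vanishes on the feasible set, so $0$ is a global solution. But $\nabla g(x)\in M$ for all $x$. Hence $\|x^*+\lambda\nabla g(x)\|\ge d(x^*,M)>0$ for all $x$ and $\lambda$. □

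For a single constraint, one more degree can be gained.

**Theorem 3.5.** *Let $X$ be reflexive, let $\operatorname{int}(K)\ne\emptyset$, and let $g:X\to\mathbb R$ be a polynomial of degree at most three, with $Q=\mathbb R_+$ or $Q=\{0\}$. Then every local weak Pareto solution of $(\mathcal P)$ is an AKKT point.*

*Proof.* If $g(0)\ne0$ or $\nabla g(0)\neq0$, the constraint is inactive or regular, and the classical KKT condition holds. So let $g=q+c$, with $q$ and $c$ homogeneous of degrees two and three. Let $B$ be the Hessian of $q$, and put $E:=\ker B$ and $T:=\nabla f(0)$.

Given $\varepsilon>0$, we shall find $y^*\in\mathbb 1_{K^+}$, $\lambda\in Q^+$ and $u\in E$ with

$$\|(y^*\circ T+\lambda\nabla c(u))|_E\|<\varepsilon.\tag{3.4}$$

This suffices. Indeed, after a small change we may assume $\lambda\ne0$, and Lemma 2.2 gives $w$ with $\|y^*\circ T+\lambda\nabla c(u)+\lambda Bw\|<\varepsilon$. Put $x_s:=su+s^2w$ and $\lambda_s:=\lambda/s^2$. Then

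$$\lambda_s\nabla g(x_s)=\lambda Bw+\lambda\nabla c(u+sw),\qquad\lambda_sg(x_s)=\lambda s^2q(w)+\lambda s\,c(u+sw).$$

Hence $x_s$ is a normal $\varepsilon$-KKT point for all small $s>0$.

To prove (3.4), we restrict $c$ and $T$ to $E$. Let $U:=\{v\in E:Tv\in-\operatorname{int}(K)\}$. If $U=\emptyset$, separation gives (3.4) with $\lambda=0$, so suppose $U\neq\emptyset$. The feasible points in $E$ form a cone, and by optimality this cone misses $U$. Hence $c>0$ on the convex set $U$, after replacing $g$ by $-g$ if necessary in the equality case.

Fix a unit vector $e\in\operatorname{int}(K)$, and take $R>1/\varepsilon$ so large that

$$V:=\{v\in RB_E:Tv+e\in-K\}\ne\emptyset.$$

The set $V$ is convex and weakly compact, and $V+\rho B_E\subset U$ for some $\rho>0$. Since $c>0$ on $V+\rho B_E$ and $\nabla^2c$ is bounded there, Taylor's formula shows that

$$v\in V,\ c(v)\to0\quad\Longrightarrow\quad\nabla c(v)\to0.\tag{3.5}$$

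We show that $\gamma:=\inf_Vc$ is positive. Suppose instead that $v_i\in V$, $c(v_i)\to0$ and $v_i\rightharpoonup\bar v\in V$. Let $\check c$ be the symmetric trilinear form of $c$, and put $v_{ij}:=(v_i+v_j)/2\in V$. Then

$$\begin{aligned}8c(v_{ij})&=c(v_i)+c(v_j)+\nabla c(v_i)v_j+\nabla c(v_j)v_i,\\4\nabla c(v_{ij})&=\nabla c(v_i)+\nabla c(v_j)+6\check c(v_i,v_j,\cdot).\end{aligned}$$

Using (3.5) twice, we get $\|\check c(v_i,v_j,\cdot)\|\to0$ as $i,j\to\infty$. Evaluate at $\bar v$, and let first $j$ and then $i$ tend to infinity. This gives $c(\bar v)=0$, which is impossible.

Ekeland's principle now gives $u\in V$ with $\nabla c(u)(v-u)\ge-\gamma$ for all $v\in V$. Hence $\nabla c(u)v\ge3c(u)-\gamma>0$ on $V$. So the convex set $\{(Tv+e,\nabla c(u)v):v\in RB_E\}$ misses the solid cone $-(K\times\mathbb R_+)$. By separation, there is a nonzero $(y^*,\lambda)\in K^+\times\mathbb R_+$ with

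$$R\,\|y^*\circ T+\lambda\nabla c(u)\|\le\langle y^*,e\rangle.$$

Since $\nabla c(u)\ne0$, we have $y^*\neq0$. Dividing by $\|y^*\|$ gives (3.4). □

## 4. Sharpness of the existence results

The counterexamples of this section all derive from one quartic polynomial. Like Shkarin's quartic counterexample to Rolle's theorem [10], it couples a sphere with an injective operator whose range is not closed. We let this operator depend affinely on a parameter, in such a way that its small singular values decrease at unbounded relative rates.

Let $H_0$ be the $\ell_2$-sum of the spaces $\mathbb C^n$, $n\ge1$. We regard it as a real Hilbert space, using the real part of the usual inner product. Put $H:=\mathbb R\times H_0$, with elements $u=(t,x)$.

Let $S$ act on the block $\mathbb C^n$ by $S_n(\xi_1,\dots,\xi_n):=(0,\xi_1,\dots,\xi_{n-1})$, and let $k_n$ be the last unit vector of this block. Define

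$$b:=\sum_{n\ge1}n^{-2/3}k_n,\qquad\theta(t):=\frac{1+i}5-t,\qquad T(t):=\theta(t)I-S,$$

$$\omega(t,x):=t^2+\|b\|^2-\|x+b\|^2,\qquad G(t,x):=4\|T(t)x\|^2+\omega(t,x)^2.\tag{4.1}$$

Since $\theta(t)\ne0$ for real $t$, every block of $T(t)$ is invertible. Hence $G(u)>0$ for $u\ne0$, while $G(0)=0$. Expanding (4.1) gives

$$G=p_1^2-8tp_2+4\|T(0)x\|^2,\tag{4.2}$$

with the quadratic polynomials

$$p_1(u):=t^2+\|x\|^2+2\langle b,x\rangle,\qquad p_2(u):=\langle T(0)x,x\rangle+t\langle b,x\rangle.$$

Let $A=A(t):=T(t)^*T(t)$. Let $\alpha_n=\alpha_n(t)$ be its smallest eigenvalue on the block $\mathbb C^n$, and let $E_n$ be the orthogonal projection onto the corresponding eigenspace in that block. Put $F:=I-\sum_nE_n$. A prime denotes differentiation in $t$.

**Lemma 4.1.** *For $|t|\le1/20$, $n\geq 1$ and $x\in H_0$, the following statements hold.*

(i) $\frac14 16^{-n}\le\alpha_n\le9^{-n}$ *and* $\|Fx\|\le\frac94\|Ax\|$.

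(ii) $\|E_nb\|^2\ge\frac12n^{-4/3}$.

(iii) $\langle A'x,x\rangle\le-\sum_nn\alpha_n\|E_nx\|^2+12\|Ax\|\,\|x\|$.

*Proof.* On the given interval $1/4\le|\theta|\le1/3$. Thus $\tau:=-\log|\theta|$ satisfies $\tau\ge1$ and $\tau'=\operatorname{Re}\theta/|\theta|^2\ge1$.

Put $\zeta:=\theta/|\theta|$. Conjugation by $\operatorname{diag}(\zeta,\dots,\zeta^n)$ turns $\theta I-S_n$ into $\zeta(|\theta|I-S_n)$. Therefore

$$\alpha_n=e^{-2\varphi_n(\tau)},\qquad\varphi_n(\tau):=\log\|(e^{-\tau}I-S_n)^{-1}\|=\log\Big\|\sum_{j=1}^ne^{j\tau}S_n^{j-1}\Big\|.$$

The last norm lies between $e^{n\tau}$ and $2e^{n\tau}$, which gives the bounds on $\alpha_n$.

On the complex hyperplane $\{\xi_n=0\}$ the shift is isometric, so $\|T\xi\|\ge\frac23\|\xi\|$ there. By the minimax principle, $\alpha_n$ is simple over $\mathbb C$, and all other eigenvalues of the block are at least $4/9$. This proves (i).

A unit eigenvector $\xi$ for $\alpha_n$ satisfies $\|S_n\xi\|\le|\theta|+\sqrt{\alpha_n}\le2/3$. Hence $|\xi_n|^2=1-\|S_n\xi\|^2\ge5/9$, which proves (ii).

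The function $\varphi_n$ is convex on $\mathbb R$ (cf. Kingman [7]). Indeed, the norm of a matrix with nonnegative entries can be computed on pairs of nonnegative unit vectors, so $\varphi_n$ is a supremum of logarithms of nonnegative combinations of exponentials. Simplicity of $\alpha_n$ makes $\varphi_n$ differentiable at $\tau$. Since $\varphi_n(0)\le\log n$,

$$\frac{d\varphi_n}{d\tau}(\tau)\ge\frac{n\tau-\log n}{\tau}\ge\frac n2,\qquad\text{and so}\qquad\alpha_n'\le-n\alpha_n.$$

Put $\xi:=x-Fx$. The formula for the derivative of a simple eigenvalue gives $\langle A'\xi,\xi\rangle=\sum_n\alpha_n'\|E_nx\|^2$. Moreover $A'=-(T+T^*)$ has norm at most $8/3$. By (i),

$$\langle A'x,x\rangle-\langle A'\xi,\xi\rangle=\langle A'Fx,x+\xi\rangle\le12\|Ax\|\,\|x\|.$$

This proves (iii). □

**Proposition 4.2.** *There are no sequences $u_k\to0$ in $H$ and $\lambda_k\ge0$ such that $\lambda_k\nabla G(u_k)\to(1,0)$. Consequently, the only feasible point of the problem*

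$$\min\,(-t)\quad\text{subject to }G(t,x)\le0$$

*is not an AKKT point.*

*Proof.* Suppose that such sequences exist. We omit the index $k$ and take it large. The letters $c,C$ denote positive constants independent of $k$. Put

$$D:=\tfrac14\partial_tG=\langle A'x,x\rangle+t\omega,\qquad r:=\tfrac14\nabla_xG=2Ax-\omega(x+b).$$

Then $D>0$, $\|r\|=o(D)$ and $\omega\to0$. In particular $\|Ax\|\le C|\omega|+o(D)$, and Lemma 4.1(iii) yields

$$\tfrac12D+\sum_nn\alpha_n\|E_nx\|^2\le C|\omega|\,\|u\|.\tag{4.3}$$

Hence $\omega\ne0$, and $s:=r/\omega$ satisfies

$$x+b=\frac2\omega Ax-s,\qquad\|s\|=o(\|u\|).\tag{4.4}$$

Define

$$N:=\log\frac1{|\omega|}\to\infty,\qquad J:=\{n:\alpha_n\le|\omega|/8\},\qquad\Pi:=\sum_{n\in J}E_n,\qquad\beta:=\|\Pi b\|.$$

By Lemma 4.1(i), $J$ contains every $n\ge N$. By Lemma 4.1(ii),

$$\beta^2\ge cN^{-1/3}.\tag{4.5}$$

We first estimate $v:=x-\Pi x$. Let $n\notin J$. If $n\ge N/6$, then $n\alpha_n\ge N|\omega|/48$. If $n<N/6$, then Lemma 4.1(i) gives $\alpha_n\ge|\omega|^{1/2}/4\ge N|\omega|$. Thus (4.3) implies $\sum_{n\notin J}\|E_nx\|^2\le C/N$. Also $\|Fx\|\le C|\omega|$, by (4.4) and Lemma 4.1(i). In view of (4.5),

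$$\|v\|\le CN^{-1/2}=o(\beta^2).\tag{4.6}$$

Next apply $\Pi$ to (4.4). Since $\|\Pi x\|\le\|\Pi(x+b)\|+\beta$, the definition of $J$ gives

$$\|\Pi(x+b)\|\le\tfrac14\big(\|\Pi(x+b)\|+\beta\big)+\|s\|,$$

that is, $\|\Pi(x+b)\|\le\frac13\beta+\frac43\|s\|$. Together with (4.4), (4.6) and $\beta\le\|b\|$, this shows that $\|u\|\le C(|t|+\beta)$. Therefore

$$\|\Pi(x+b)\|^2\le\tfrac19\beta^2+o(t^2+\beta^2).$$

Finally, by the definition of $\omega$,

$$\begin{aligned}\omega&=t^2+\beta^2-\|\Pi(x+b)\|^2-2\langle b,v\rangle-\|v\|^2\\&\ge t^2+\tfrac89\beta^2-o(t^2+\beta^2)\ \ge\ \tfrac12\beta^2.\end{aligned}$$

By (4.5), this gives $e^{-N}\ge\frac c2N^{-1/3}$, which is false for large $N$. □

Subtracting the square of a second constraint lowers the degree by one.

**Proposition 4.3.** *On $H\times\mathbb R$ there is a problem with a linear objective, one cubic inequality and one quadratic inequality, for which the origin is an isolated feasible point but not an AKKT point.*

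*Proof.* For $(u,\nu)\in H\times\mathbb R$ put $\sigma:=\nu-p_1(u)$. Minimize $-t$ subject to

$$g_1:=G(u)+\sigma-\sigma^2\le0,\qquad g_2:=-\sigma\le0.$$

By (4.2), the term $p_1^2$ cancels in $g_1$, so $g_1$ has degree three in $(u,\nu)$. Near the origin, feasibility gives $0\le\sigma<1$ and $G(u)+\sigma(1-\sigma)\le0$. Hence $u=0$ and $\nu=0$.

The map $(u,\nu)\mapsto(u,\sigma)$ is a diffeomorphism, so the AKKT property may be tested in the coordinates $(u,\sigma)$. In these coordinates the $u$-gradient of $-t+\lambda_1g_1+\lambda_2g_2$ is $\lambda_1\nabla G(u)-(1,0)$. Now apply Proposition 4.2. □

Let $m,d\ge1$. We say that $X$ has *property* $\mathrm A(m,d)$ if every local weak Pareto solution is an AKKT point, for every problem $(\mathcal P)$ on $X$ with $\operatorname{int}(K)\neq\emptyset$ whose constraints are at most $m$ scalar polynomial equations or inequalities of degree at most $d$.

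**Theorem 4.4.** *Let $X$ be a Banach space.*

(i) *If $X$ is not reflexive, then $\mathrm A(m,d)$ holds if and only if $d=1$.*

(ii) *If $X$ is reflexive, then $\mathrm A(m,d)$ holds whenever $d\le2$ or $(m,d)=(1,3)$.*

(iii) *If $X$ is reflexive and has a quotient isomorphic to $\ell_2$, then $\mathrm A(m,d)$ holds only in the cases listed in* (ii).

*All the failures occur with a linear scalar objective and inequality constraints.*

*Proof.* For finitely many affine constraints, separation and the Farkas lemma give the exact KKT condition. With Proposition 3.4 this proves (i). Statement (ii) follows from Theorems 3.3 and 3.5.

For (iii), note that $H$ and $H\times\mathbb R$ are isomorphic to $\ell_2$. Compose the data of Proposition 4.2 or 4.3 with a bounded linear surjection $P$ of $X$ onto the relevant space. The origin remains a local solution, and the degrees do not increase. Since $P^*$ is bounded below, the first inequality of (2.2) still fails near the origin for small $\varepsilon$. □

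Part (iii) covers all infinite dimensional Hilbert spaces. It also covers $L^p(0,1)$ for $1<p<\infty$, where the Rademacher functions span a complemented copy of $\ell_2$.

For inequalities $g_j\le0$, Definition 2.1 controls the sum $\sum_j\lambda_jg_j(x)$. For local minimizers in finite dimensions, Andreani, Martínez and Svaiter [2] proved that one can require each product $\lambda_jg_j(x)$ to tend to zero. The next result shows that Theorem 3.3 cannot be strengthened in this way.

**Theorem 4.5.** *On $H\times\mathbb R^2$ there are a linear function $f$ and quadratic polynomials $g_1,g_2,g_3$ with the following properties. The origin is an isolated point of $\{g_1\le0,\ g_2\le0,\ g_3\le0\}$, and there are no sequences $w_k\to0$ and $\lambda_{jk}\ge0$ satisfying*

$$\nabla f(w_k)+\sum_{j=1}^3\lambda_{jk}\nabla g_j(w_k)\to0,\qquad\lambda_{jk}g_j(w_k)\to0\quad(j=1,2,3).\tag{4.7}$$

*Proof.* Let $d_1,d_2,d_3\in\mathbb R^2$ be unit vectors with sum zero. For $w=(u,\nu)$ put $\sigma:=\nu-(p_1(u),p_2(u))$, $f(w):=-t$ and

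$$g_j(w):=\nu_1^2-8t\nu_2+4\|T(0)x\|^2+\langle d_j,\sigma\rangle.$$

These polynomials are quadratic in $w$. In the coordinates $(u,\sigma)$, identity (4.2) gives

$$g_j=G(u)+\sigma_1^2+2p_1(u)\sigma_1-8t\sigma_2+\langle d_j,\sigma\rangle.$$

Since $\max_j\langle d_j,\sigma\rangle\ge|\sigma|/2$, we have $\max_jg_j\ge G(u)+|\sigma|/4$ near the origin. So the origin is an isolated feasible point.

Suppose that (4.7) holds. Omit $k$ and put $\lambda:=\sum_j\lambda_j$. The gradients in $u$ and in $\sigma$ give

$$\lambda\nabla G(u)+O(\lambda|\sigma|)\to(1,0),\qquad\sum_j\lambda_jd_j+o(\lambda)\to0.\tag{4.8}$$

The first relation forces $\lambda\to\infty$. The second then gives $\lambda_j/\lambda\to1/3$ for each $j$. Hence $\lambda g_j\to0$ for each $j$, by (4.7). Taking differences, we get $\lambda\langle d_i-d_j,\sigma\rangle\to0$ for all $i,j$, and so $\lambda\sigma\to0$. Now the first relation of (4.8) contradicts Proposition 4.2. □

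**Remark 4.6.** By [3, Theorem 4.6], an s-AKKT point at which the constraints are strongly AKKT regular is a KKT point. So strong AKKT regularity is a constraint qualification for all scalar problems covered by Theorems 3.3 and 3.5, with no need for (1.1). On the other hand, in Propositions 4.2 and 4.3 no sequence converging to the solution has KKT residuals tending to zero in norm, whatever multipliers are used.

Two cases are not settled here: quadratic cone constraints of infinite nonlinear rank outside Theorem 3.3, and Theorem 4.4(iii) for infinite dimensional reflexive spaces without a quotient isomorphic to $\ell_2$.

We end with a problem to which Theorem 3.3 applies although the penalty argument of [3] breaks down. On $\mathbb R\times\ell_2$, minimize $-t$ subject to

$$(x_n/n)_{n\ge1}=0\ \text{ in }\ell_2,\qquad t^2-\|x\|^2\le0.$$

The origin is the only feasible point. Let $e_n$ be the unit vectors of $\ell_2$. For each $t>0$, the constraint violation at $(t,te_n)$ tends to zero, while the weak limit $(t,0)$ is infeasible. Thus (1.1) fails. Moreover, on every ball around the origin, the infimum of the penalized objective is at most a negative constant that does not depend on the penalty parameter.

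The nonlinear rank is one, so the origin is nevertheless an AKKT point. Indeed, the points $(t,0)$, with multiplier $0$ for the equation and $1/(2t)$ for the inequality, have zero KKT residual and complementarity term $t/2$.
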